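# The Tight Worst-Case Price of Connectivity for Point Agents with Cooperative Local LTL Tasks among Planar Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ point agents of bounded speed must satisfy local Linear Temporal Logic (LTL) tasks, some requiring cooperation, while its communication graph stays connected. Guo, Tůmová and Dimarogonas showed that this is possible in the obstacle-free plane, without bounding the time needed. We determine the worst-case time cost of connectivity up to absolute constants, in every compact planar workspace with obstacles. Distances are measured along shortest paths. Let $r$ be the communication radius, $D$ the diameter, and $\rho$ the least radius for which $N$ balls cover the workspace. Take any execution that ignores connectivity and in which cooperating agents meet at a point. Given the map, a common clock and reliable broadcast, a connected team can perform the same actions, each agent in the same order, with asymptotic slowdown $O(\min\{N,\rho/r+\log(2+D/r)\})$. For every workspace, $N\ge2$ and $r$, there are tasks on which no controller does better by more than a constant factor. The logarithm can be dropped when no group linked by cooperation contains more than half of the team.

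## I. Introduction

A local temporal logic task tells one robot what to do, such as inspecting some sites repeatedly or lifting a load with a partner. Requiring the team to stay in radio contact couples all of these tasks. Guo, Tůmová and Dimarogonas [1] proved that, for point agents in the obstacle-free plane, this coupling never makes the tasks infeasible. Their agents take turns as leader, and the whole team travels to the leader's next goal. Only one task advances at a time, and no completion time is given.

This paper asks how much time connectivity must cost. The benchmark is any execution that satisfies the tasks at bounded speed, ignores connectivity, and lets cooperating agents meet at a point. We show that the worst-case slowdown is of order

$$\Lambda=\min\Big\{N,\ \frac{\rho}{r}+\log_2\Big(2+\frac Dr\Big)\Big\}.\tag{1}$$

If no group linked by cooperation has more than $N/2$ agents, it is of order

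$$\Lambda_0=\min\{N,\ 1+\rho/r\}.\tag{2}$$

Later work has extended [1] in other directions. The scheme of [2] needs no messages but treats independent tasks, and [3] adds second-order dynamics and collision avoidance. Both preserve every initial link, as does [1], and both guarantee eventual satisfaction. In [4], connectivity is required only intermittently, and in [5] a connected team visits several targets in parallel. Dedicated mobile routers are studied in [6], [7]. Worst-case stretch bounds are known for a single connected reconfiguration of robots on a grid [8], [9]. To our knowledge, none of this literature determines the cost of permanent connectivity for ongoing cooperative tasks.

The contributions are as follows.

1. We solve the problem of [1] with bounded inputs, among arbitrary planar obstacles, and with a deadline for every service (Theorem 1). The result also holds in convex subsets of $\mathbb R^n$, with constants depending on $n$.
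2. We prove matching lower bounds in each workspace, valid even for centralized controllers (Theorem 2). In particular, cooperation alone can force the logarithmic term.
3. We give instances on which every speed-limited controller that preserves the initial links has slowdown at least $N/2$, while ours has slowdown $O(1)$.

As in [1], agents are points that may coincide, and messages are broadcast reliably through the connected network. Our agents also share the map and exchange their intended trajectories, which is more information than [1] uses.

Section II collects preliminaries and Section III formulates the problem. Section IV gives the solution, Section V gives the examples that prove its optimality, and Section VI concludes.

## II. Preliminaries

As in [1], LTL formulas are interpreted over infinite sequences of services. A satisfiable formula has a satisfying word in prefix-suffix form, computable from its Büchi automaton [10].

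A *workspace* is a set $X\subset\mathbb R^n$ that is a compact geodesic space under its shortest-path distance $d$, with diameter $D>0$. A connected polygon with holes is an example. We write $B(x,R)$ for a closed ball of $d$.

**Definition 1.** $X$ has *$(q,c)$-covers*, where $c\ge1$, if for every $\lambda>0$ it is covered by $q$ families of sets of diameter at most $c\lambda$, with distinct sets of one family at distance at least $\lambda$.

We may take the sets closed and the families finite. A convex $X\subset\mathbb R^n$ has $(2^n,\sqrt n)$-covers: use grid cubes of side $\lambda$, grouped by the parities of their coordinates. For obstacles we use a theorem of Jørgensen and Lang, which builds on [12].

**Fact** ([11, Theorem 2 and Proposition 1]). There is an absolute constant $c$ such that every geodesic space admitting a continuous injection into $\mathbb R^2$ has $(3,c)$-covers.

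In particular, every planar workspace has $(3,c)$-covers. Below, constants hidden in $O(\cdot)$ depend only on $q$ and $c$.

## III. Problem Formulation

### A. Agent Dynamics and Network Structure

Agents $i=1,\dots,N$, with $N\ge2$, obey

$$\dot x_i=u_i,\qquad \|u_i\|\le1,\qquad x_i\in X.\tag{3}$$

Thus the admissible trajectories are the 1-Lipschitz curves of $(X,d)$. The graph $G(\tau)$ links $i$ and $j$ at time $\tau$ when $d(x_i(\tau),x_j(\tau))\le r$. We assume that $G(0)$ is connected. The agents know $X$, share a clock, and can broadcast reliably while $G$ is connected.

Let $\rho$ be the least radius such that $N$ closed balls of that radius cover $X$.

### B. Task Specifications

We use the task model of [1]. Agent $i$ has services, regions in which they are offered, and an LTL formula $\varphi_i$ over its services. Each service has a possibly empty set of helpers.

A service is provided when its owner and its helpers are in one region offering it and execute their actions simultaneously. An agent executes at most one action at a time, and merely crossing a region provides no service. An *execution* consists of trajectories obeying (3) and such timed actions. It satisfies $\varphi_i$ if the infinite sequence of services provided by $i$ does.

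**Definition 2.** A *reference* is an execution that satisfies all tasks, has finitely many actions in bounded time, and places the participants of each service at the same point. It need not be connected. Its trajectories are denoted by $y_i(s)$. Its *cooperation classes* are the components of the graph joining agents that take part in a common service.

**Remark 1.** A reference exists whenever each $\varphi_i$ is satisfiable using offered services, which is the setting of [1]. Choose a satisfying word for each agent and list the services in round-robin order. Schedule each one at a point of its region, as soon as its participants can get there and at least one time unit after their previous actions. Any better planner may be used instead.

**Remark 2.** Meeting at a point costs little when regions are small. Suppose every region lies within $R$ of a chosen point in it, and each agent's actions in some execution are at least $\theta$ apart. Moving a service from time $s$ to time $(1+2R/\theta)s+R$, at the chosen point, gives a reference.

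### C. Problem Statement

Let $s_{i,l}$ be the time of the $l$-th service of agent $i$ in a reference, and $\tau_{i,l}$ its time in another execution. The *slowdown* of that execution is

$$\max_i\ \limsup_{l\to\infty}\ \tau_{i,l}/s_{i,l}.$$

**Problem 1.** Given a reference, find an execution that satisfies every $\varphi_i$, keeps $G(\tau)$ connected for all $\tau$, and has small slowdown.

## IV. Problem Solution

We cut the reference into small space-time jobs. A virtual point, the *base*, tours the workspace and carries all unoccupied agents. When it passes a job, the agents concerned leave to replay it, and others follow as relays. Many jobs run at once.

Cutting space-time along cones of influence is borrowed from tent pitching [13], and the recursion over time scales from adaptive mesh refinement [14]. We bound waiting times by the area argument of list scheduling [15]. Relay chains appear in [6].

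### A. Decomposition into Jobs

Put $\delta=\max\{r,\rho\}$, $K=100cq$ and $M=25K$. An integer $1\le k\le N$ and a length $0<h_0\le r/6$ will be fixed later.

Choose $N$ *sites* such that every point of $X$ is within $\delta$ of a site. The sites and the moving points $y_i(s)$ are the $2N$ *markers*. Let $W(x,s)$ be the $(k+1)$-th smallest distance from $x$ to a marker at time $s$, and set

$$g(x,s)=\max\{h_0,\ W(x,s)/K\}.$$

Markers move at speed at most one, so

$$|g(x,s)-g(x',s')|\le\big(d(x,x')+|s-s'|\big)/K.\tag{4}$$

The *scales* are the numbers $h=2^\ell h_0$, $\ell\ge0$. A *slot* of scale $h$ is an interval $[mh,(m+1)h]$ with $m\ge0$ an integer, and its *stamp* is its midpoint. Distinct slots have distinct stamps. Let $H$ be the least scale with $H\ge D+r$, so that $H\le2(D+r)$. Slots of scale $H$ are *epochs*.

For each scale $h$, fix a cover as in Definition 1 with $\lambda=17qh$, and number its families $0,\dots,q-1$. Consider the $m$-th slot of scale $h$, with stamp $t$. For each set $U$ of family $m\bmod q$, form

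$$A=\{x\in U:\ h/2\le g(x,t)\le3h\}.$$

If $A\ne\emptyset$, we call $J=(A,t,h)$ a *tile*, and write $A_J,t_J,h_J$ for its entries. Since $h\le2\max\{h_0,D/K\}\le H$, its slot lies in one epoch.

The tile is *large* if $h\ge4h_0$ and *small* otherwise. Its *weight* $w_J$ is the number of markers within $8qh$ of $A$ at time $t$. A pair $(x,s)$ is *below* $J$ if $d(x,A)\le t-s$.

**Lemma 1.** Every $(x,s)\in X\times[0,\infty)$ is below a unique tile $J(x,s)$ of least stamp. Moreover:

(a) If $J(x,s)=(A,t,h)$, then $d(x,A)\le t-s\le4qh$ and $g(x,s)/4\le h\le5g(x,s)/2$.

(b) The map $s\mapsto J(y_i(s),s)$ divides $[0,\infty)$ into a locally finite sequence of intervals, called *pieces*, with strictly increasing stamps. The tiles $(A,t,h)$ and $(A',t',h')$ of consecutive pieces satisfy
$$t'-t\ge h/20,\qquad d(A,A')\le8q\max\{h,h'\}.$$

(c) At most $w_J$ agents have a piece in $J$. Large tiles have $w_J\le k$. The tiles of one epoch satisfy $\sum_Jw_Jh_J\le10NH$.

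*Proof.* Write $g=g(x,s)$, and take the scale $\bar h$ with $\bar h\le g<2\bar h$. A family containing $x$ in one of its sets is used at some stamp $\bar t\in[s,s+q\bar h)$. By (4), $g(x,\bar t)\in[\bar h/2,3\bar h]$. So $(x,s)$ is below a tile with stamp at most $s+qg$.

Only finitely many tiles have stamps in a bounded range. Let $(A,t,h)$ be one of least stamp that $(x,s)$ is below. Some $x'\in A$ has $d(x,x')\le t-s\le qg$, so $|g(x',t)-g|\le g/4$. Since $h/2\le g(x',t)\le3h$, we obtain (a). Distinct tiles with the same stamp are at least $17qh$ apart, which gives uniqueness.

If $s<s'$ and $(y_i(s'),s')$ is below a tile, then so is $(y_i(s),s)$. Stamps are therefore nondecreasing along $y_i$, and by uniqueness equal stamps mean equal tiles. Local finiteness follows from (a).

By continuity, (a) holds for both tiles at the common endpoint of consecutive pieces. This gives the bound on $d(A,A')$ and also $h'\ge h/10$. The distinct stamps $t,t'$ are both multiples of $\min\{h,h'\}/2$, so $t'-t\ge h/20$. This proves (b).

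An agent with a piece in $J$ is within $8qh$ of $A$ at time $t$, by (a), so $w_J$ counts it. If $J$ is large and $x\in A$, then $g(x,t)>h_0$, and hence

$$W(x,t)\ge Kh/2>17cqh+8qh.\tag{5}$$

All markers counted by $w_J$ are then closer to $x$ than $W(x,t)$, so $w_J\le k$.

Finally, suppose a marker $\mu$ is counted by a tile of scale $h$. By (4), $g(\mu(s),s)\in[h/4,4h]$ throughout that tile's slot. For fixed $s$, at most five scales satisfy this. Within one slot, at most one tile counts $\mu$. Integrating over the epoch and summing over the $2N$ markers proves (c). ∎

An agent with a piece in $J$ is *active* in $J$, and a tile with an active agent is a *job*. A service performed at point $x$ and reference time $s$ belongs to the job $J(x,s)$ for all its participants.

To *replay* a job is to execute the actions in its pieces at their reference points, in order, with the participants of each service acting simultaneously.

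### B. Continuous Controller Design

All motion is built from one manoeuvre. Suppose a *head* and $m$ relays start at $\gamma(0)$, where $\gamma$ is a curve of speed at most one and duration at most $mr$. At time $u$, the head is at $\gamma(u)$ and the relays are at

$$\gamma(ju/m),\qquad j=0,\dots,m-1.\tag{6}$$

Consecutive members of this *chain* remain linked, and one stays at $\gamma(0)$.

The chain can be *retracted* by reversing the motion. It can also be *pulled up*: each member runs along $\gamma$ at unit parameter rate and stops at its end. Both operations preserve the links and take no longer than the duration of $\gamma$.

**Lemma 2.** There are constants $C_1,C_2\ge1$, depending only on $q$ and $c$, with the following property. Let the base move at speed at most $1/2$. Suppose a job $J=(A,t,h)$ is launched when the base is within $Mh$ of $A$ and the agents assigned to $J$ are at the base. Then $J$ can be replayed, and these agents returned to the base, within time $C_1h$:

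(a) by the active agents alone, with no guarantee on links;

(b) if $J$ is large, by a team of at most $C_2w_J\delta/r$ agents, including the active ones, whose link graph stays connected and which always has a member at the base.

*Proof.* Let $z_0$ be the launch point. By Lemma 1(a), all pieces lie in the time interval $[t-4qh,t]$ and stay within $O(h)$ of $z_0$. We first describe a work phase, of duration $T=O(h)$, that begins and ends at $z_0$.

*Direct replay.* Each active agent goes to the first point of its piece. The agents then run through $[t-4qh,t]$ on a common clock. Each follows $y_i$ during its piece and waits otherwise. Afterwards they return to $z_0$. This is the work phase for (a).

For (b) with $h\le\delta$, make each active agent the head of a chain along this closed curve, and pull the chain up at the end. Each chain needs $O(\delta/r)$ agents, and there are at most $w_J$ chains.

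*Replay along a backbone.* Consider (b) with $h>\delta$. Let $V$ be the set of sites within $4qh+\delta$ of $A$, so that $|V|\le w_J$. Join two sites of $V$ when they are within $2\delta$.

For $x\in A$, the sites within $\delta$ of $B(x,4qh)$ form a connected subgraph, because their closed $\delta$-balls cover this connected set. By (5), the ball contains a point at distance $h$ from $x$. The subgraph thus has two sites at distance at least $h-2\delta$, and so has at least $h/(2\delta)$ vertices. These subgraphs cover $V$. Hence every component $V'$ satisfies $|V'|\ge h/(2\delta)$, and in particular

$$h\le2\delta w_J.\tag{7}$$

Doubling a spanning tree of $V'$ gives a curve of length at most $4\delta|V'|$ through its sites. Cut this curve into at most $4\delta|V'|/h+1\le6\delta|V'|/h$ parts of length at most $h$. Precede each part by a shortest path from $z_0$.

We obtain at most $6\delta w_J/h$ *arms*, each of length $O(h)$, which together contain $V$. Deploy a chain along each arm. This takes time $O(h)$ and uses $O(w_J\delta/r)$ relays. Every point of an arm is now linked to a stationary member of this backbone.

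Give each active agent $\lceil3\delta/r\rceil$ further relays. This group travels along an arm to a site within $\delta$ of the first point of its piece.

Divide $[t-4qh,t]$ into $\lceil4qh/\delta\rceil$ steps of length at most $\delta$. An action at a boundary between steps is assigned to the earlier one. In each step, every agent whose piece meets the step acts as the head of its chain, as follows:

1. In time $\delta$, it moves from its site to the first point of the relevant part of its piece.
2. In time $\delta$, it replays that part, on a clock common to all active agents.
3. In time $\delta$, it moves to a site within $\delta$ of the last point. This site lies in $V$.
4. In time $3\delta$, its chain is pulled up to that site.

One end of each chain is always at a site of $V$, and is therefore linked to the backbone. All steps together take time $O(h)$. The groups then return along the arms, and the arms are retracted.

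*Returning to the base.* In case (b), one more chain is extended along the path of the base during the work phase, with its head riding on the base. It needs $\lceil T/r\rceil+1$ agents. This is $O(w_J\delta/r)$, either because $h\le\delta$ or by (7).

In both cases, after the work phase every agent of the job follows the recorded path of the base at parameter rate two until it catches up. Speeds are at most one, and parameter gaps do not increase. All agents reach the base by time $2T$. ∎

From now on we fix $h_0=r/(6C_1)$. During a small job replayed by (a), the active agents stay within $\frac32C_1h\le r/2$ of the base. Small jobs therefore need no relays.

### C. Routing the Base

A *route* for an epoch is a closed curve of speed at most one, starting at a fixed point $o$, together with a launch time $a_J$ for each job of the epoch. The *window* of $J$ is $[a_J,a_J+h_J/20]$. We need four properties.

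- **(R1)** At time $a_J$, the curve is within $Mh_J$ of $A_J$.
- **(R2)** If $J'$ is the next job of an agent after $J$, in the same epoch, then $a_{J'}\ge a_J+h_J/20$.
- **(R3)** The window of $J$ ends before the route does, and all jobs launched in it have scale at most $h_J$.
- **(R4)** If $J$ is large, the jobs launched in its window have at most $N/2$ active agents in total.

**Lemma 3.** Every epoch has a route of duration $O(NH/k)$ satisfying (R1)–(R3). If $k\le N/4$, then (R4) can also be achieved, at an additional cost $O(H\log(2+D/r))$.

*Proof.* **Step 1: a tree.** For a slot $I$ in the epoch, with scale $h$ and stamp $t$, let

$$F_I=\{x:\ g(x,t)\le3h\}.$$

Call two points of $F_I$ equivalent if a finite sequence in $F_I$ with steps at most $2Mh$ joins them. A *node* is a pair $v=(I,Q)$ with $Q$ an equivalence class. We write $h_v=h$.

If $I'$ is a slot forming half of $I$, then $F_{I'}\subset F_I$ by (4). Each class for $I'$ therefore lies in one class for $I$, which we call its parent. The nodes form a finite tree whose root has class $X$. Each job lies in one node of its own slot, since $\operatorname{diam}A_J\le17cqh_J$.

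Let $S_v$ be a largest subset of $Q$ with pairwise distances greater than $Mh$. For the root, take $\{o\}$. Every point of $Q$ is within $Mh$ of $S_v$. Children over the same half of $I$ are more than $Mh$ apart, so there are at most $|S_v|$ of them.

Let $P_v$ be the set of agents active in a job of $v$ or of its descendants. At time $t$, the reference positions of these agents are within $9qh$ of $Q$. Hence the sets $P_v$ for one slot are disjoint.

When (R4) is requested, call $v$ *crowded* if $|P_v|>N/2$. Otherwise no node is crowded. Each slot has at most one crowded node, so

$$\sum_{v\text{ crowded}}h_v=O(H\log(2+D/r)).\tag{8}$$

A node is *plain* if it is neither the root nor crowded, $|S_v|=1$, and it has a child over each half of its slot. It then has exactly one child over each half, and $\operatorname{diam}Q\le Mh$. All other nodes, including those of scale $h_0$, are *charged*.

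**Step 2: the route.** We recursively define a path for each node, with both endpoints in $Q$.

For a plain node, follow the path of its first child and then launch the node's own jobs. Next make a *transfer* along a shortest path to the start of the second child's path, and follow that path.

For a charged node, the path starts and ends at a point $o_v\in S_v$. The set $S_v$ is connected by steps of length at most $4Mh$. So there is a closed *lap* through $S_v$ of length at most $8Mh|S_v|$. Proceed as follows.

1. Make a lap, with a detour to follow the path of each child over the first half. Then wait for time $h$.
2. Make a lap, launching each job of $v$ at a point of $S_v$ within $Mh$ of its set. Then wait for time $h$.
3. Make a lap with detours for the children over the second half.

If $v$ is crowded and its jobs are large, we modify item 2. These jobs have disjoint active sets, each of size at most $k\le N/4$. Group them greedily into at most four groups with at most $N/2$ active agents each. Perform item 2 once per group.

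The two endpoints of any child's path are within $Mh/2$ of each other, so each detour adds $O(h)$. Excluding the paths of its children, a charged node thus costs $O(|S_v|h_v)$. The route is the path of the root.

**Step 3: the four properties.** Property (R1) holds by construction. Induction on the tree gives the following statement for a node with slot $[\alpha,\beta]$:

> Its path lasts at least $\beta-\alpha$. Each job $J$ in its subtree is launched at least $t_J-\alpha$ after the start of the path, and at least $\beta-t_J$ before its end.

For plain nodes, the two children supply the required time. For charged nodes, the waits do.

Let $J,J'$ be consecutive jobs of an agent, and let $I$ be the smallest slot containing both of their slots. Its stamp lies in $[t_J,t_{J'}]$. Both sets $A_J,A_{J'}$ lie in $F_I$, and by Lemma 1(b) they lie in the same class, of a node $v$.

So $J$ belongs to $v$ or to a subtree over the first half of $I$. Likewise, $J'$ belongs to $v$ or to a subtree over the second half. They do not both belong to $v$. The statement above gives $a_{J'}-a_J\ge t_{J'}-t_J\ge h_J/20$, which is (R2).

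The same statement puts the window of a job of $v$ strictly inside the time interval of $v$'s path. This proves (R3), and also (R4) when $v$ is not crowded. When $v$ is crowded, the waits ensure that only jobs of the same group are launched in the window. This proves (R4).

**Step 4: transfers.** Let $v$ be plain, with stamp $t$. Its transfer joins $o_u$ to $o_{u'}$. Here $u$ and $u'$ are the first charged nodes met when descending through the slots that respectively end and begin at $t$. We claim that the length $e$ of the transfer satisfies

$$e\le2M\max\{h_u,h_{u'}\}.\tag{9}$$

Suppose not, and assume by symmetry that $h_u\ge h_{u'}$. Choose the scale $h$ with $Mh<e\le2Mh$. Then $h>h_u$, and $h<h_v$ because $e\le Mh_v$. So the slot $I$ of scale $h$ ending at $t$ carries a plain node between $v$ and $u$, and its class contains $o_u$.

By (4), the value of $g$ at $o_{u'}$ and the stamp of $I$ is at most $3h_{u'}+h/K\le3h$. Thus $o_{u'}\in F_I$. Since $e\le2Mh$, it belongs to the class of $o_u$. That class has diameter greater than $Mh$, which contradicts plainness and proves (9).

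A charged node plays the role of $u$ for at most one $v$, and the role of $u'$ for at most one $v$. Therefore the route has duration

$$O\Big(\sum_{v\text{ charged}}|S_v|h_v\Big).\tag{10}$$

**Step 5: bounding the sum.** Fix a time $s$ in the epoch that is not an endpoint or stamp of a slot. Process the sets $\{x:h\le g(x,s)<2h\}$ in increasing order of scale. From each, choose points $z$ for as long as their balls $B(z,Kg(z,s))$ can be kept disjoint from all earlier ones.

Each chosen ball contains more than $k$ markers. We therefore obtain a set $Y$ of at most $2N/k$ *hubs*. By maximality, every $x$ is within $3Kg(x,s)$ of a hub. If a slot $I$ of scale $h$ contains $s$, every $x\in F_I$ has $g(x,s)\le4h$. Assign to such an $x$ a hub within $12Kh$.

First consider nodes with $|S_v|\ge2$. Take a minimum spanning tree of $Y$. Let $T_h$ be the forest of its edges of length at most $3Mh$, and let $|T_h|$ be its total length.

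For the slot of scale $h$ containing $s$, the hubs assigned to the points of all sets $S_v$ are pairwise more than $(M-24K)h=Kh$ apart. The hubs from one node are joined through hubs by steps of length at most $(2M+24K)h\le3Mh$. They therefore lie in one component of $T_h$.

A tree containing $j\ge2$ points at pairwise distances greater than $Kh$ has length at least $jKh/2$, as doubling the tree shows. Consequently,

$$\sum_{v:\ s\in I_v,\ |S_v|\ge2}|S_v|\ \le\ \sum_h\frac{2|T_h|}{Kh}\ \le\ 300|Y|,$$

where $I_v$ is the slot of $v$. The last inequality holds because an edge of length $e$ contributes only at scales $h\ge e/(3M)$, and so contributes at most $12M/K=300$ in total. Integrating over $s$, these nodes contribute $O(NH/k)$ to (10).

Next consider nodes with no child over the half of their slot that contains $s$. None is an ancestor of another. If two of them have scales $h\ge h'$, their classes are more than $2Mh$ apart, since the ancestor of the second at scale $h$ differs from the first. Hubs assigned to their points are therefore distinct, and there are at most $|Y|$ such nodes. Integrating over $s$ gives $\sum h_v\le4NH/k$ over all nodes with a childless half.

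Every remaining charged node has $|S_v|=1$ and is the root or is crowded. Together with (8), this completes the proof. ∎

The lemma and its proof remain valid if only the agents of a fixed subset are regarded as active. If that subset has at most $N/2$ members, (R4) holds automatically and costs nothing.

### D. Overall Algorithm

Let $k^*=\lfloor Nr/(4C_2\delta)\rfloor$. If $k^*\ge1$ and $\Lambda<N$, use *parallel mode* with $k=k^*$, and request (R4). Otherwise use *serial mode* with $k=1$. An agent that is not assigned to a running job is *free* and rides on the base.

**Algorithm 1** (run by every agent).

1. Choose a rooted spanning tree of $G(0)$, and let $o$ be the position of its root. Travel to $o$ at unit speed along the tree's initial edges.
2. For each epoch in turn, broadcast your reference trajectory for that epoch. Compute the jobs and the route, breaking ties by a common rule.
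3. Move the base along the route, slowed by the factor $40C_1$. At each launch, act according to the mode.
   - *Serial mode.* Stop the base until the job ends, and replay it by Lemma 2(a). If the job is large, the whole team accompanies its single active agent.
   - *Parallel mode.* Start a small job by Lemma 2(a). For a large job $J$, stop the base until the running large jobs hold at most $N/4$ agents. Then start $J$ by Lemma 2(b). Choose its relays among free agents that are not active in any job launched in the window of $J$.

The jobs and route of an epoch depend only on the reference up to the end of that epoch. Algorithm 1 exchanges no formulas and builds no product automaton.

**Theorem 1.** Let $X$ have $(q,c)$-covers, let $G(0)$ be connected, and fix any reference. Algorithm 1 obeys (3) and keeps $G(\tau)$ connected for all $\tau$. Every agent executes its reference actions in the same order and at the same points, so every $\varphi_i$ is satisfied. An action with reference time $s$ is executed by time

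$$(N-1)r+C\Lambda\,(s+D+r),\tag{11}$$

where $C$ depends only on $q$ and $c$. In particular, $C$ is an absolute constant for planar workspaces.

If every cooperation class has at most $N/2$ agents, a variant of the algorithm achieves (11) with $\Lambda_0$ in place of $\Lambda$.

*Proof.* In item 1, each agent follows the path of its parent with a lag of at most $r$. The tree links persist, and gathering takes time at most $(N-1)r$.

*Serial mode.* Jobs run one at a time, and by (R2) each agent's pieces are replayed in order. A large job has one active agent by Lemma 1(c), and the team moves as a single point. During a small job, all agents are within $r/2$ of the base. Connectivity holds in both cases.

Every job has $w_J\ge1$. By Lemmas 1(c) and 3, an epoch takes time $O(NH)$. This mode is used only if $\Lambda=N$ or $N<4C_2\delta/r$, so $N=O(\Lambda)$.

*Parallel mode.* Here $k\le N/4$, and a large job needs at most $C_2k\delta/r\le N/4$ agents. The base needs time at least $2C_1h_J$ to traverse the window of $J$, while $J$ lasts at most $C_1h_J$. So every job ends before its window does.

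We check inductively that each launch is possible. By (R2) and (R3), the earlier jobs of each active agent have ended. That agent is not a relay of a running job either: the present launch lies in that job's window, so the agent was excluded when the relays were chosen. Thus all active agents are free.

At the launch of a large job, no small job is running, by (R3). After the stop, at most $N/4$ agents are occupied. By (R4), at most $N/2$ are excluded as relays. At least $N/4$ agents remain available, which suffices.

Free agents are at the base, and agents of small jobs are within $r/2$ of it. Each large job has a connected team with a member at the base. Hence $G$ is connected.

Whenever the base is stopped by item 3, large jobs hold more than $N/4$ agents. The total length of these stops in one epoch is therefore at most

$$\frac4N\sum_J\frac{C_2w_J\delta}{r}\,C_1h_J=O(\delta H/r),$$

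by Lemma 1(c). Since $N/k\le8C_2\delta/r$, Lemma 3 bounds the time per epoch by

$$O\big((\delta/r+\log(2+D/r))H\big)=O(\Lambda H).$$

*Deadlines.* In either mode, all pieces are replayed in order, and each service is replayed within one job containing all its participants. By Lemma 1(a), an action at reference time $s$ belongs to a job with stamp at most $s+4qH$. It is completed within the first $s/H+4q+1$ epochs. Since $H\le2(D+r)$, this gives (11).

*Small cooperation classes.* Merge two classes whenever their union has at most $N/2$ agents. At most three groups remain, because among four or more the two smallest could be merged.

Select the mode using $\Lambda_0$ instead of $\Lambda$. Process each epoch once per group, regarding only that group as active. All agents may still serve as relays. No service involves two groups, and (R4) now costs nothing. The argument above gives time $O(\Lambda_0H)$ per epoch. ∎

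**Corollary 1.** Every instance covered by the correctness result of [1] can be solved with $\|u_i\|\le1$, permanent connectivity and the deadlines (11).

*Proof.* Take for $X$ a disc containing all regions and initial positions. Apply Remark 1 and Theorem 1. ∎

## V. Examples

Two families of tasks show that Theorem 1 is tight. Both use the formula

$$\mathrm{Alt}(\sigma,\sigma')=\sigma\wedge\mathsf G(\sigma\to\mathsf X\sigma')\wedge\mathsf G(\sigma'\to\mathsf X\sigma),$$

which forces two services to alternate. All agents start at one point. The bounds apply to every connected execution satisfying the tasks, however it is computed.

### A. Independent Tasks

Any set of fewer than $N$ points leaves some point of $X$ at distance at least $\rho$ from it. We can therefore choose $p_1,\dots,p_N$ with pairwise distances at least $\rho$. Put $\eta=\rho/28$, and choose $p_i'$ with $d(p_i,p_i')=4\eta$.

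Agent $i$ must alternate between two unassisted services, offered in $B(p_i,\eta)$ and $B(p_i',\eta)$. In the reference it shuttles between the two centres, so $s_{i,l}=4\eta l+O(1)$ as $l\to\infty$.

**Lemma 4.** Every connected execution of these tasks has slowdown at least

$$S_1=\max\Big\{\frac12,\ \min\Big\{\frac N2,\frac{\rho}{8r}\Big\}\Big\}.$$

If $\rho>2r$, every execution that preserves the initial links has slowdown at least $N/2$.

*Proof.* Say that agent $i$ is *at home* when it is within $7\eta=\rho/4$ of $p_i$. Its consecutive services are at least $2\eta$ apart in time, and it is at home for time $2\eta$ after each one.

Agents at home are pairwise at least $\rho/2$ apart. A spanning tree of $G$ has length less than $Nr$. If $j\ge2$ agents are at home, doubling this tree gives $j\rho/2\le2Nr$. So at most

$$j^*=\min\{N,\max\{1,4Nr/\rho\}\}$$

agents are at home at once. If $\nu_i(\tau)$ counts the services of $i$ up to time $\tau$, then

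$$2\eta\sum_i(\nu_i(\tau)-1)\le j^*\tau.$$

For any finite $S$ exceeding the slowdown, $\liminf\nu_i(\tau)/\tau\ge1/(4\eta S)$. Hence $S\ge N/(2j^*)=S_1$.

The initial graph is complete. If all its links are preserved and $\rho>2r$, at most one agent is at home at a time. The same argument then applies with $j^*=1$. ∎

### B. Cooperative Tasks

Let $m=\min\{N-1,\lfloor\log_4(D/r)\rfloor\}$, and suppose $m\ge1$. For $j=1,\dots,m$, put $d_j=2^{j+1}mr$. Since $d_m\le4^mr\le D$, a shortest path of length $D$ from some point $o$ contains points $p_j$ with $d(o,p_j)=d_j$.

Agents $1,\dots,m$ are *owners*, and the others are *helpers*. Owner $j$ alternates between a joint service in $B(o,r/2)$, which needs all helpers, and an unassisted service in $B(p_j,r/2)$. It begins with the joint service. Each helper's own task is to repeat an unassisted service in $B(o,r/2)$.

In the reference, the helpers stay at $o$ and provide their services at times $r,2r,\dots$. Owner $j$ shuttles between $o$ and $p_j$ with period $2d_j$. The owners start with distinct delays in $(0,r)$, so no helper needs two actions at once.

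**Lemma 5.** Every connected execution of these tasks has slowdown at least $m/4$.

*Proof.* When owner $j$ provides its unassisted service, some helper is joined to it by at most $m$ links. That helper's distance from $B(o,r/2)$ is at least $d_j-(m+1)r\ge d_j/2$. So no joint service occurs less than $d_j/2$ before or after this instant.

Consider a gap between consecutive joint services of the team. By alternation, it contains at most one unassisted service of each owner. If it contains one of owner $j$, its length is at least $d_j$. The $d_j$ double with $j$, so their sum over the owners served in the gap is at most twice its length.

Let $\nu_j(\tau)$ count the unassisted services of owner $j$. At the time $\tau$ of any joint service, we obtain

$$\sum_jd_j\nu_j(\tau)\le2\tau.$$

For any finite $S$ exceeding the slowdown, $\liminf\nu_j(\tau)/\tau\ge1/(2d_jS)$. Thus $m/(2S)\le2$. ∎

### C. Consequences

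**Theorem 2.** For every workspace, $N\ge2$ and $r>0$, there are tasks and a reference for which every connected execution has slowdown at least $\Lambda/24$. There are also tasks without cooperation for which it is at least $\Lambda_0/10$.

Hence, in every planar workspace, the optimal worst-case slowdown is $\Theta(\Lambda)$. It is $\Theta(\Lambda_0)$ when cooperation classes have at most $N/2$ agents. All implied constants are absolute.

*Proof.* We have $1\le2S_1$ and $\min\{N,\rho/r\}\le8S_1$, so $\Lambda_0\le10S_1$. Let $m_+=\max\{m,0\}$. Then $\min\{N,\log_2(2+D/r)\}\le2m_++4$, and so

$$\Lambda\le8S_1+2m_++4\le24\max\{S_1,m_+/4\}.$$

Lemmas 4 and 5 give the lower bounds, and Theorem 1 gives the upper bounds. ∎

For a concrete comparison, take a square of side $4r\sqrt N$. An area count gives $\rho\ge4r/\sqrt\pi>2r$, and a grid gives $\rho\le6r$. The optimal worst-case slowdown there is $\Theta(1)$ for independent tasks and $\Theta(\log N)$ for general cooperative tasks.

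On the independent tasks of Section V-A in this square, every controller obeying the speed limit and preserving its initial links has slowdown at least $N/2$. The proof of Lemma 4 still applies if agents may leave the square. The link preservation used in [1]–[3] can therefore cost a factor of order $N$ when only connectivity is needed.

## VI. Conclusions and Future Work

For point agents of bounded speed, we determined up to constant factors the worst-case slowdown caused by permanent connectivity in every planar workspace. The obstacles enter only through the diameter and the covering radius, and cooperation adds at most a logarithmic term.

The guarantee is worst-case over tasks. It does not assert near-optimality for each individual task set, and we have neither optimized the constants nor bounded the computation time. Natural next steps are collision avoidance, line-of-sight links, three-dimensional obstacles, and achieving the same rate with information from neighbours only.
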